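# A Shot-Noise Bound for Synaptic Communication With Saturating Receptors and Slow Membranes

Claude

*Autonomous unpublished manuscript*

**Abstract**—The postsynaptic potential (PSP) is driven by neurotransmitters (NTs) that diffuse, are cleared, and compete for finitely many receptors. Competition makes their contributions statistically dependent, and the resulting noise is usually studied by reduced models or simulation. We bound this noise for the spatial master equation on every finite network of compartments, assuming immobile two-state receptors, deterministic release, and a passive conductance-based membrane. Call the membrane *slow* if its relaxation rate with all receptors open is at most the smallest NT clearance rate. For slow membranes, we prove that the PSP variance never exceeds Campbell's shot-noise expression. It is therefore at most $2q$ times the mean PSP, where $q$ is an amplitude determined by a single molecule. We also prove exponential tail bounds under this condition. For the linearized membrane, the Campbell bound holds in all networks if and only if the membrane is slow, and the constant 2 is optimal. In contrast, the variance-to-mean ratio of the receptor occupancy can be arbitrarily large. Weaker variance bounds are obtained for fast membranes and, under a condition on rebinding, for receptors with several independent binding sites.

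## I. Introduction

A chemical synapse is a diffusive molecular communication channel whose receiver has two stages. Neurotransmitters (NTs) first bind reversibly to receptors. The cell membrane then integrates the receptor currents into the postsynaptic potential (PSP). Diffusion, clearance, binding, and unbinding are all random. How much of the variability of the PSP they can cause has been investigated by simulation [3] and experiment [4].

For independent molecular events, the answer is classical. The PSP is then shot noise, and Campbell's theorem gives its variance as the expected sum of the squared elementary responses. This is the basis of the noise analysis of Katz and Miledi [5]. At a saturating receiver, however, every bound NT changes the fate of the others.

Lotter, Schäfer, and Schober [1] addressed this dependence with a chemical master equation (CME) in which the spatial distribution of the NTs is replaced by its deterministic mean-field profile. They computed the PSP variance for selected parameters and observed that the membrane reduces the relative noise. They also argued that competition causes negative correlation, noting that receptors shield bound NTs from enzymes. Their work builds on the hypergeometric occupancy model of [2]. Handy, Lawley, and Borisyuk [6] studied a related model with recharging traps and found that saturation can either raise or lower variability.

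The rigorous results known to us do not cover the spatial problem. Ball and Donnelly [7] proved negative correlation for pure death processes whose per-capita death rate increases with the population. Negative dependence is also known for symmetric exclusion processes [8], but binding to a receptor is not a symmetric exchange. General concentration methods for Markov processes [9], [10] require control of the quadratic variation, which is the main difficulty here.

In this paper, we bound the noise of the PSP without a mean-field step, a large-system limit, or a linearization of the membrane. For the compartment model of Section II, the contributions are as follows:

1. For slow membranes, Campbell's expression is proved to be an upper bound on the PSP variance, for every geometry and every degree of saturation.
2. Under the same condition, tail bounds are derived, and variability of the vesicle content is shown not to be amplified.
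3. Variance bounds are derived for fast membranes and, under a rebinding condition, for general monotone receptor readouts.
4. For the linearized membrane, slowness is shown to be the exact condition for the Campbell bound. The receptor occupancy is shown to obey no geometry-independent bound proportional to its mean.

The proofs use three known tools: the second-class particle coupling [11], [12], semigroup interpolation [13], and the entropy method for self-bounding functions [14]. The new step is to show that competition enters the interpolation through a single term, and that the sign of this term follows from comparing membrane relaxation with NT clearance.

Section II introduces the model. Section III states the bounds, and Section IV examines their tightness. Section V evaluates them for the parameters of [1], and Section VI concludes the paper. The proofs are given in the Appendix.

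## II. System Model

### A. The Spatial Master Equation

The extracellular space is divided into a finite set $\mathcal X$ of compartments. There is a set $\mathcal R$ of $C\ge1$ receptors. Receptor $j$ lies in compartment $x_j$ and holds at most one NT. The following transitions occur, with time-independent rates:

- A solute NT in $x$ hops to $x'$ at rate $d(x,x')\ge0$.
- A solute NT in $x$ is cleared at rate $\kappa_{\rm e}(x)\ge0$.
- A solute NT in $x_j$ binds to receptor $j$ at rate $a_j>0$, provided that $j$ is vacant.
- An NT bound to $j$ returns to $x_j$ at rate $b_j>0$.

As in [1], bound NTs are not cleared. We write $\kappa=\min_x\kappa_{\rm e}(x)$. The hop rates need not be symmetric, so the model includes arbitrarily fine discretizations of clefts with obstacles, drift, and localized uptake.

There are $N_0$ NTs. NT $i$ waits in a prescribed compartment, without making transitions, until a prescribed release time $t_i\ge0$. Arbitrary sequences of releases are therefore allowed. The state of NT $i$ is $Z_i(t)\in\mathcal X\cup\mathcal R\cup\{\varnothing\}$, where $\varnothing$ means cleared. We define
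$$B_i(t)=\mathbb 1\{Z_i(t)\in\mathcal R\},\qquad O(t)=\sum_i B_i(t).$$

### B. The Postsynaptic Potential

We use the membrane model of [1]. The depolarization $V$ from rest satisfies
$$\dot V=-\alpha V+(\beta-\gamma V)\,O,\qquad V(0)=0.\tag{1}$$
Here, $\alpha>0$ is the leakage conductance and $\gamma$ the single-channel conductance, each divided by the membrane capacitance. The constant $\beta>0$ is the depolarization rate caused by one open channel at rest. Setting $\gamma=0$ with $\beta$ fixed gives the linearized model of [1]. We allow every $\gamma\ge0$ and write $v(t)=\mathbb E[V(t)]$.

The relaxation rate of the membrane is at most $\bar\alpha=\alpha+\gamma C$. We call the membrane **slow** if
$$\bar\alpha\le\kappa.\tag{2}$$
The potential stays in $I=[0,\beta C/\bar\alpha]$, and
$$\alpha\beta/\bar\alpha\le\beta-\gamma y\le\beta\qquad\text{for }y\in I.\tag{3}$$

### C. Single-Molecule Contributions

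By (1), $V(t)=\sum_iY_i(t)$, where
$$Y_i(t)=\int_0^t e^{-\alpha(t-s)}\big(\beta-\gamma V(s)\big)B_i(s)\,\mathrm ds\tag{4}$$
is the part of the PSP due to the channels held open by NT $i$. For a Poisson number of independent, identically distributed contributions, Campbell's theorem would give the variance $\mathbb E[\sum_iY_i^2]$.

Let $\tau(x)$ be the expected total time that a *lone* NT, started in state $x$, spends bound, including all rebindings. We define
$$\tau=\max_{j\in\mathcal R}\tau(j),\qquad q=\beta\min\{\tau,1/\alpha\}.\tag{5}$$
The amplitude $q$ follows from a linear one-particle problem and does not depend on the release pattern. The value $\tau=\infty$ is allowed.

## III. Statistics of the Postsynaptic Potential

### A. Variance of the PSP

Our main result is the following.

**Theorem 1.** *Consider any synapse as in Section II and any $t\ge0$. If the membrane is slow, then*
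$$\operatorname{Var}V(t)\le\sum_i\mathbb E[Y_i(t)^2]\le2q\,v(t).\tag{6}$$
*For every membrane,*
$$\operatorname{Var}V(t)\le2q\Big[v(t)+(\bar\alpha-\kappa)_+\int_0^te^{-\kappa(t-s)}v(s)\,\mathrm ds\Big].\tag{7}$$

*Proof:* See Appendix C.

For slow membranes, the coefficient of variation (CoV) of the PSP is thus at most $\sqrt{2q/v(t)}$. The geometry, the mesh, and the numbers of NTs and receptors enter this bound only through $q$ and $v(t)$.

If $\bar\alpha>\kappa$, the right-hand side of (7) is at most
$$2q\,\min\{\bar\alpha/\kappa,\;1+\bar\alpha t\}\,\max_{s\le t}v(s).$$
Hence, an early PSP peak is controlled even without enzymes, i.e., for $\kappa=0$.

### B. Tails of the PSP

Threshold crossings and detection errors depend on the tails of the PSP. These can be bounded without assuming a Gaussian distribution.

**Theorem 2.** *Let the membrane be slow, and write $V=V(t)$ and $v=v(t)$. Then*
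$$\ln\mathbb E[e^{\lambda V}]\le\begin{cases}\lambda v+\lambda^2qv,&\lambda\le0,\\[1mm] \dfrac{\lambda v}{1-\lambda q},&0\le\lambda q\le1-\bar\alpha/\kappa.\end{cases}\tag{8}$$
*Consequently,*
$$\Pr\{V\le(1-r)v\}\le e^{-r^2v/(4q)}\quad\text{for }0\le r\le1,$$
$$\Pr\{V\ge r^2v\}\le e^{-(r-1)^2v/q}\quad\text{for }1\le r\le\kappa/\bar\alpha.$$

*Proof:* See Appendix D.

### C. Random Vesicle Content

**Corollary 1.** *Let the membrane be slow, and let all NTs be released at the same time and place. Denote by $v_n$ the mean PSP at time $t$ for $n$ NTs. Then $v_n$ is nondecreasing and $v_n/n$ is nonincreasing. If $N_0$ is random with finite variance and independent of the dynamics, and $\mathbb E[V(t)]>0$, then*
$$\operatorname{CoV}^2(V(t))\le\frac{2q}{\mathbb E[V(t)]}+\operatorname{CoV}^2(N_0).\tag{9}$$

*Proof:* See Appendix C.

### D. General Receptor Readouts

We now regard the elements of $\mathcal R$ as binding sites. Let $\phi$ be a function of the set of occupied sites such that $\phi(\emptyset)=0$ and occupying one more site increases $\phi$ by an amount in $[0,1]$. Let $V_\phi$ solve (1) with $O$ replaced by $\phi$. This covers unequal conductances, non-conducting buffers, and channels that open only when several independent sites are occupied.

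Let $\theta$ be the time a lone solute NT needs to bind to any site. We define the rebinding gain
$$\varrho=\max_j\mathbb E_{x_j}\big[e^{\alpha\theta};\ \theta<\infty\big].$$
We have $\varrho<1$ whenever $\alpha<\kappa$. Escape from the cleft can also make $\varrho<1$ when $\kappa=0$.

**Theorem 3.** *If $\varrho<1$, then for every such $\phi$ and every $\gamma\ge0$,*
$$\operatorname{Var}V_\phi(t)\le\frac{2q\beta}{1-\varrho}\int_0^te^{-\alpha(t-s)}\,\mathbb E[O(s)]\,\mathrm ds.\tag{10}$$

*Proof:* See Appendix E.

The right-hand side of (10) counts all occupied sites, including those that do not conduct.

## IV. Tightness of the Bounds

Condition (2) has a simple interpretation for $\gamma=0$. Holding an NT at a receptor produces current now, but it may push a later binding beyond the observation time. If the NT needs a time $\theta$ in solution to reach that binding, the membrane weights it more strongly by the factor $e^{\alpha\theta}$. The NT survives this time with probability at most $e^{-\kappa\theta}$. For $\alpha\le\kappa$, the expected loss therefore cannot exceed the gain. The next theorem shows that this threshold is exact.

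**Theorem 4.** *Let $\gamma=0$, and fix a spatially uniform clearance rate $\kappa>0$.*

*(a) Over all synapses with slow membranes, the constant 2 in $\operatorname{Var}V\le2qv$ cannot be reduced.*

*(b) For every $\alpha>\kappa$, there are a synapse and a time $t$ with $\operatorname{Var}V(t)>\sum_i\mathbb E[Y_i(t)^2]$.*

*(c) The ratio $\operatorname{Var}O(t)/\mathbb E[O(t)]$ is unbounded over synapses and times.*

*Proof:* See Appendix F.

The occupancy does not depend on the membrane, so the synapses in (c) still satisfy (6) when $\alpha\le\kappa$. Theorem 1 therefore cannot be deduced from negative correlation of the receptors. The examples for (b) and (c) use directed transport, and they make no statement about the reduced CME of [1].

## V. Numerical Results

The default scenario of [1] has $C=203$, $\kappa=1\,\mathrm{ms}^{-1}$, and $b_j=8.5\,\mathrm{ms}^{-1}$. Its membrane parameters give $\alpha=0.0453\,\mathrm{ms}^{-1}$, $\gamma=2\times10^{-4}\,\mathrm{ms}^{-1}$, and $\beta=0.016\,\mathrm{mV/ms}$. Hence, $\bar\alpha\approx0.086\,\mathrm{ms}^{-1}$. Even the "fast" neuron of [1], with $\bar\alpha\approx0.49\,\mathrm{ms}^{-1}$, is slow in the sense of (2).

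To estimate $\tau$, we take a cleft width of $20\,\mathrm{nm}$ and treat the lone NT as uniformly distributed. Its total binding rate is then $0.76\,\mathrm{ms}^{-1}$, which gives $\tau\approx(1.76/8.5)\,\mathrm{ms}$ and $q\approx3.3\,\mu\mathrm V$.

With this estimate and the peak mean $v=1.8\,\mathrm{mV}$ reported in [1], Theorem 1 limits the standard deviation to $0.11\,\mathrm{mV}$ and the CoV to $6.1\%$. By Theorem 2, a deviation of $30\%$ or more from the mean has probability below $3\times10^{-5}$. By Corollary 1, a CoV of $30\%$ at this mean would require a CoV of at least $29\%$ in the number of released NTs.

## VI. Conclusion

For immobile two-state receptors and a slow membrane, the reaction-diffusion process cannot make the PSP noisier than shot noise, whatever the compartment geometry and the degree of saturation. This gives a general and rigorous form to the noise mitigation observed in [1]. Variability above the bound must originate in the release process or in mechanisms outside the model.

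Our proofs do not cover mobile receptors or gating states that alter the unbinding rate. We also leave open whether $\operatorname{Var}V(t)$ is bounded by a universal multiple of $q\,v(t)$ for all fast membranes.

## Appendix

We fix the observation time $T$ and write, for $s\le T$,
$$w_0(s)=\beta e^{-\alpha(T-s)},\qquad w(s,y)=(\beta-\gamma y)e^{-\alpha(T-s)}.$$
Along a trajectory, $w$ is evaluated at $y=V(s)$, so that $Y_i=\int_0^TwB_i\,\mathrm ds$.

### A. The Effect of One Extra NT

This subsection applies to every readout $\phi$, including $\phi=O$. Suppose that $V$ and $V'$ start from the same $y\in I$ at time $s$ and are driven by inputs $\phi$ and $\phi'$ with values in $[0,C]$. Subtracting their equations gives
$$V'(T)-V(T)=\int_s^Te^{-\int_r^T(\alpha+\gamma\phi)}\big(\beta-\gamma V'(r)\big)\big(\phi'(r)-\phi(r)\big)\,\mathrm dr.\tag{11}$$
The factor multiplying $\phi'-\phi$ lies in $[0,w_0(r)]$. Moreover, $V(T)$ is affine in $y$, with
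$$\partial_yV(T)=e^{-\int_s^T(\alpha+\gamma\phi)}\le e^{-\alpha(T-s)}.\tag{12}$$

Let $\Xi$ be a trajectory of the NT system from some configuration at time $s$. Given $\Xi$, let an *extra NT* $X$ move like a lone NT, with two modifications:

- It cannot bind to a receptor that is occupied in $\Xi$.
- If an NT of $\Xi$ binds to the receptor $j$ held by $X$, then $X$ is displaced to $x_j$.

A displacement leaves the unlabeled joint configuration unchanged, and all other transitions have the rates of Section II. Hence, up to relabeling, $(\Xi,X)$ is the system with one more NT. This is the second-class particle coupling [11].

Let $V^+$ and $V^0$ be the potentials with and without $X$, started from the same value, and set $\delta=V^+(T)-V^0(T)$.

**Lemma 1.** *For every initial state of $X$ and $0\le\lambda<1/q$,*
$$\delta\ge0,\qquad\mathbb E[\delta\mid\Xi]\le q,\qquad\mathbb E[e^{\lambda\delta}\mid\Xi]\le\frac1{1-\lambda q}.$$
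*Furthermore, $\mathbb E[Y_i^2]\le2q\,\mathbb E[Y_i]$.*

*Proof:* By (11), $0\le\delta\le\int_s^T\omega$, where $\omega=w_0\mathbb 1\{X\in\mathcal R\}$.

Suppose that $\tau<\infty$. For a lone NT, the sum of $\tau(X)$ and the accumulated bound time is a martingale. Since $\tau(j)=\tau(x_j)+1/b_j$, suppressing bindings and adding displacements turns it into a supermartingale. Also, $\tau(x)\le\tau$ for all states. Thus, given $\Xi$ and the past up to any time $r$, the expectation of $\int_r^T\omega$ is at most $\beta\tau$. This integral is always at most $\beta/\alpha$, so its conditional expectation is at most $q$ in all cases.

We now use Khas'minskii's argument. Write $(\int\omega)^n$ as $n!$ times an integral over ordered times and condition successively. This gives
$$\mathbb E\big[(\textstyle\int\omega)^n\mid\Xi\big]\le n!\,q^{n-1}\,\mathbb E\big[\int\omega\mid\Xi\big]\le n!\,q^n.$$
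Summing over $n$ yields the exponential bound.

A labeled NT of the original system also moves like a lone NT with some bindings suppressed. The same argument with $\omega=wB_i$ and $n=2$, in the filtration of the whole system, proves the last claim. ∎

### B. When Binding Is Beneficial

Consider a payoff $g(V(T))+\int_s^Tm(r)O(r)\,\mathrm dr$. We say that *binding is beneficial* for this payoff if adding a released NT at a vacant receptor $j$ yields at least the expected payoff obtained by adding it in $x_j$. This must hold for every starting time $s$, every $y\in I$, and every configuration of the other NTs.

Define
$$m_*(s)=\frac{\alpha\beta}{\bar\alpha}(\bar\alpha-\kappa)_+\int_s^Te^{-\kappa(r-s)-\alpha(T-r)}\,\mathrm dr.\tag{13}$$

**Lemma 2.** *For $\phi=O$, binding is beneficial in the following cases:*

*(i) $g(y)=y$ or $g=0$, and $m=m_*$.*

*(ii) $g(y)=e^{\lambda y}/\lambda$ and $m=0$, provided that (2) holds, $\lambda\ne0$, and $\lambda q\le1-\bar\alpha/\kappa$.*

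*Proof:* Fix the trajectory $\Xi$, which has finitely many jumps before $T$. Define
$$G_x(s,y)=\mathbb E\Big[g(V^+(T))+\int_s^Tm\,\mathbb 1\{X\in\mathcal R\}\,\Big|\,\Xi,\ X(s)=x,\ V^+(s)=y\Big].$$
It suffices to show that $G_j\ge G_{x_j}$ for every $j$ vacant in $\Xi$. By (12), $G$ is smooth in $y$. By the backward equations below, it is also smooth in $s$ between the jumps of $\Xi$.

*Step 1: Equations between jumps.* Consider an interval on which $\Xi$ is constant and occupies $o$ receptors. Let $\mathcal Q$ be the jump generator of $X$ on this interval, and put
$$\mathcal D_0=\partial_s+\big(-\alpha y+(\beta-\gamma y)o\big)\partial_y,\qquad\mathcal D_1=\mathcal D_0+(\beta-\gamma y)\partial_y.$$
For $x\in\mathcal X$ and vacant $j$, the backward equations are
$$\mathcal D_0G_\varnothing=0,\qquad\mathcal D_0G_x+(\mathcal QG)_x=0,\qquad\mathcal D_1G_j+m=b_j(G_j-G_{x_j}).\tag{14}$$
Define $R=\mathcal D_1G+m$ in every state. Then
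$$\begin{aligned}R_j&=b_j(G_j-G_{x_j}),\\ R_x&=(\beta-\gamma y)\partial_yG_x+m-(\mathcal QG)_x,\\ R_\varnothing&=(\beta-\gamma y)\partial_yG_\varnothing+m\ \ge0.\end{aligned}\tag{15}$$
Our goal is to show that $R\ge0$.

Direct computation gives $\mathcal D_1\mathcal D_0=\mathcal D_0\mathcal D_1-\alpha\beta\,\partial_y$. Let $\hat R$ equal $R$, except that $\hat R_\varnothing=0$. Applying $\mathcal D_1$ to the second equation in (14) and to the first equation in (15), we obtain
$$\mathcal D_0\hat R_x+(\mathcal Q\hat R)_x=-S_x,\qquad\mathcal D_1\hat R_j+(\mathcal Q\hat R)_j=0,\tag{16}$$
where $S_x=\kappa_{\rm e}(x)R_\varnothing-m'-\alpha\beta\,\partial_yG_x$.

*Step 2: The source $S_x$ is nonnegative.* Put $\Pi=\partial_yV^0(T)\le e^{-\alpha(T-s)}$. By (12),
$$\partial_yG_\varnothing=\Pi\,g'(V^0(T)),\qquad\partial_yG_x\le\Pi\,\mathbb E[g'(V^+(T))\mid\Xi].$$
Together with (3), this gives
$$S_x\ge\kappa m-m'+\alpha\beta\,\Pi\Big(\frac\kappa{\bar\alpha}\,g'(V^0(T))-\mathbb E[g'(V^+(T))\mid\Xi]\Big).$$
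In case (i), we have $\kappa m_*-m_*'=\alpha\beta(1-\kappa/\bar\alpha)_+e^{-\alpha(T-s)}$, so $S_x\ge0$. In case (ii), we have $g'(V^+(T))=g'(V^0(T))e^{\lambda\delta}$. Lemma 1 gives $\mathbb E[e^{\lambda\delta}\mid\Xi]\le\kappa/\bar\alpha$ for either sign of $\lambda$, so again $S_x\ge0$.

By (16), $\hat R_{X(s)}(s,V^+(s))$ is therefore a supermartingale on the interval. If $\hat R\ge0$ at the right end, for all states and all $y\in I$, then $\hat R\ge0$ throughout the interval.

*Step 3: Backward induction.* At time $T$, $G=g$ in every state, and (15) gives $R\ge0$. At a jump of $\Xi$, the functions $G_x$ and $\partial_yG_x$ are continuous in $s$ for $x\in\mathcal X\cup\{\varnothing\}$. So is $G_j$ if $j$ is vacant on both sides of the jump. By (15), only two kinds of jumps need attention.

- If $j$ becomes occupied, the displacement rule gives $G_j=G_{x_j}$ just before the jump. Hence, $R_j=0$ there, and $R_{x_j}$ is continuous.
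- If $j$ becomes vacant, then $R_{x_j}(s-)=R_{x_j}(s+)+(a_j/b_j)R_j(s+)$.

In both cases, nonnegativity passes backward across the jump. Thus, $R\ge0$ at all times, and the first equation in (15) proves the lemma. ∎

### C. Proof of Theorem 1 and Corollary 1

Let $\mathcal A$ be the space-time generator of $(Z,V_\phi)$. It acts on functions $f(s,z,y)$ as
$$\mathcal Af=\partial_sf+\big(-\alpha y+(\beta-\gamma y)\phi(z)\big)\partial_yf+\sum_{z'}\operatorname{rate}(z\to z')\big(f(z')-f(z)\big).$$
Let $\Gamma_i(f)$ be the sum of $\operatorname{rate}(z\to z')(f(z')-f(z))^2$ over the transitions of NT $i$. The expected payoffs below are continuous, and they are smooth between release times. Dynkin's formula therefore applies.

Let $z^{(i)}$ be the configuration $z$ with NT $i$ set to $\varnothing$, and write $f^{(i)}(s,z,y)=f(s,z^{(i)},y)$. Put $c_{ik}=a_j$ if NT $i$ is bound to $j$ and NT $k$ is released and solute in $x_j$. Put $c_{ik}=0$ otherwise. We define the *competition term*
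$$\mathcal K_if=\sum_kc_{ik}\big(f^{(k)}-f^{(i)}\big).$$
If $f$ is symmetric in the released NTs, as every expected payoff is, then
$$\mathcal A\big(f^{(i)}\big)=(\mathcal Af)^{(i)}+\big(\phi-\phi^{(i)}\big)(\beta-\gamma y)\,\partial_yf^{(i)}-\mathcal K_if.\tag{17}$$
Indeed, transitions of NT $i$ do not change $f^{(i)}$. The only transitions possible in $z^{(i)}$ but not in $z$ are bindings of an NT $k$ to the receptor held by $i$. Such a binding leads to $z^{(k)}$ with the labels $i$ and $k$ exchanged.

If $c_{ik}>0$, then $z^{(k)}$ and $z^{(i)}$ differ, up to labels, only in whether one NT is at $j$ or in $x_j$. Hence, $\mathcal K_if\ge0$ whenever $f$ is the expectation of a payoff for which binding is beneficial.

Now set
$$u(s,z,y)=\mathbb E[V_\phi(T)\mid Z(s)=z,\ V_\phi(s)=y],\qquad h_i=u-u^{(i)}.$$
Then $\mathcal Au=0$ and $h_i(T)=0$. Lemma 1 gives $0\le h_i\le q$. Since $0\le\phi-\phi^{(i)}\le B_i$, equations (12) and (17) give
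$$\mathcal Ah_i\ge-wB_i+\mathcal K_iu.\tag{18}$$

**Lemma 3.** *Let $m\ge0$ be smooth on $[0,T]$. If binding is beneficial both for $\int mO$ and for $V_\phi(T)+\int mO$, then*
$$\operatorname{Var}V_\phi(T)\le2\sum_i\mathbb E\int_0^TwB_ih_i\,\mathrm ds+2q\,\mathbb E\int_0^TmO\,\mathrm ds.\tag{19}$$

*Proof:* Let $\tilde u(s,z)=\mathbb E[\int_s^TmO\mid Z(s)=z]$. By assumption, $\mathcal K_i\tilde u\ge0$ and $\mathcal K_iu\ge-\mathcal K_i\tilde u$.

By the coupling, $\tilde h_i=\tilde u-\tilde u^{(i)}$ is nonnegative. It vanishes at time $T$, and (17) gives $\mathcal A\tilde h_i=-mB_i+\mathcal K_i\tilde u$. Therefore,
$$\mathbb E\int_0^T\mathcal K_i\tilde u\,\mathrm ds\le\mathbb E\int_0^TmB_i\,\mathrm ds.\tag{20}$$

A transition of NT $i$ changes $h_i$ and $u$ by the same amount. Hence, by (18),
$$\mathcal A(h_i^2)=2h_i\,\mathcal Ah_i+\sum_k\Gamma_k(h_i)\ \ge\ \Gamma_i(u)-2wB_ih_i-2q\,\mathcal K_i\tilde u.$$
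The expected time integral of the left-hand side is $-h_i(0)^2\le0$. We integrate, apply (20), and sum over $i$. Since $\operatorname{Var}V_\phi(T)=\sum_i\mathbb E\int_0^T\Gamma_i(u)\,\mathrm ds$, this yields (19). ∎

*Proof of Theorem 1:* Let $\phi=O$. By Lemma 2(i), Lemma 3 applies with $m=m_*$.

If the membrane is slow, then $m_*=0$ and $\mathcal K_iu\ge0$. Let $\mathcal F_s$ denote the history up to time $s$. Inequality (18) implies
$$h_i(s)\le\mathbb E\Big[\int_s^TwB_i\,\mathrm dr\,\Big|\,\mathcal F_s\Big].\tag{21}$$
Inserting (21) into (19) gives $\operatorname{Var}V(T)\le\sum_i\mathbb E[Y_i^2]$. Lemma 1 gives the second inequality in (6).

For a general membrane, $h_i\le q$ bounds the first term of (19) by $2qv(T)$. For the second term, we substitute $r\mapsto s+T-r$ in (13) and change the order of integration:
$$\int_0^Tm_*O\,\mathrm ds=(\bar\alpha-\kappa)_+\int_0^Te^{-\kappa(T-r)}\int_0^r\frac{\alpha\beta}{\bar\alpha}e^{-\alpha(r-s)}O(s)\,\mathrm ds\,\mathrm dr.$$
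By (3), the inner integral is at most $V(r)$. This proves (7). ∎

*Proof of Corollary 1:* By (21) at time 0 and symmetry, $0\le v_n-v_{n-1}\le v_n/n$. This gives both monotonicity statements.

Put $e_n=v_n/\mathbb E[v_{N_0}]$ and $f_n=n/\mathbb E[N_0]$. The difference $e_n-f_n$ has mean zero under the law of $N_0$ and changes sign at most once, from positive to negative. The sum $e_n+f_n$ is increasing. Hence, there is a constant $c$ with $(e_n-f_n)(e_n+f_n-c)\le0$ for all $n$. Taking expectations gives $\operatorname{CoV}(v_{N_0})\le\operatorname{CoV}(N_0)$. The law of total variance and (6) now yield (9). ∎

### D. Proof of Theorem 2

We may assume that $v>0$. Fix $\lambda\ne0$ in the range of (8), and let
$$F(s,z,y)=\mathbb E[e^{\lambda V(T)}\mid Z(s)=z,\ V(s)=y].$$
Then $\mathcal AF=0$. Lemmas 1 and 2(ii) give
$$\lambda\big(F-F^{(i)}\big)\ge0,\qquad\lambda\,\mathcal K_iF\ge0.\tag{22}$$

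The function $\Theta(p,p')=p\ln(p/p')-p+p'$ is nonnegative and jointly convex. Let $\mathcal E_i$ be the sum of $\operatorname{rate}(z\to z')\,\Theta(F(z'),F(z))$ over the transitions of NT $i$. Then $\mathcal A(F\ln F)=\sum_i\mathcal E_i$, so that
$$\operatorname{Ent}:=\mathbb E[\lambda Ve^{\lambda V}]-\mathbb E[e^{\lambda V}]\ln\mathbb E[e^{\lambda V}]=\sum_i\mathbb E\int_0^T\mathcal E_i\,\mathrm ds.$$

Next, we expand each jump of $\Theta(F,F^{(i)})$ to first order. By convexity, all remainders are nonnegative. The transitions of NT $i$ leave $F^{(i)}$ unchanged, and their remainders contribute exactly $\mathcal E_i$. With (17), we obtain
$$\mathcal A\,\Theta(F,F^{(i)})\ge\mathcal E_i+\Big(1-\frac F{F^{(i)}}\Big)\Big(B_i(\beta-\gamma y)\,\partial_yF^{(i)}-\mathcal K_iF\Big).$$
By (22), the competition term contributes a nonnegative amount. By (12), $\lambda^{-1}\partial_y\ln F^{(i)}$ lies in $[0,e^{-\alpha(T-s)}]$. Therefore,
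$$\mathcal A\,\Theta(F,F^{(i)})\ge\mathcal E_i-\lambda\big(F-F^{(i)}\big)wB_i.$$
Since $\Theta(F,F^{(i)})$ is nonnegative at time 0 and zero at time $T$, it follows that
$$\operatorname{Ent}\le\sum_i\mathbb E\int_0^T\lambda\big(F-F^{(i)}\big)wB_i\,\mathrm ds.\tag{23}$$

For $\lambda>0$, Lemma 1 gives $F\le F^{(i)}/(1-\lambda q)$. For $\lambda<0$, Lemma 1 and Jensen's inequality give $F\ge e^{\lambda q}F^{(i)}$. Thus, $\lambda(F-F^{(i)})\le\eta(\lambda)F$, where
$$\eta(\lambda)=\lambda^2q\quad(\lambda>0),\qquad\eta(\lambda)=|\lambda|\big(e^{|\lambda|q}-1\big)\quad(\lambda<0).$$
Since $F$ is a martingale along the process, $\mathbb E\int_0^TwOF\,\mathrm ds=\mathbb E[Ve^{\lambda V}]$. With $\psi(\lambda)=\ln\mathbb E[e^{\lambda V}]$, inequality (23) becomes
$$\lambda\psi'-\psi\le\eta(\lambda)\,\psi'.\tag{24}$$

For $\lambda>0$, (24) states that $(1/\lambda-q)\psi(\lambda)$ is nonincreasing. Its limit at zero is $v$, which proves the second case of (8).

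For negative arguments, put $\chi(\mu)=-\psi(-\mu)>0$ for $\mu>0$. Then (24) reads $\chi\le\mu e^{\mu q}\chi'$. Hence,
$$\big(\ln(\chi/\mu)\big)'\ge(e^{-\mu q}-1)/\mu\ge-q.$$
Integration gives $\chi\ge\mu ve^{-\mu q}\ge\mu v-\mu^2qv$, which is the first case of (8).

The two tail bounds follow from Markov's inequality with $\lambda=-r/(2q)$ and $\lambda=(1-1/r)/q$, respectively. ∎

### E. Proof of Theorem 3

We verify the assumptions of Lemma 3 for $m=\varrho w_0/(1-\varrho)$. Extend $w_0$ by zero beyond $T$. Fix $\Xi$, a starting time $s$, and a receptor $j_0$ that is vacant at time $s$.

Take the trajectory of a lone NT that is initially bound to $j_0$, independent of $\Xi$. Let $j_0,j_1,\dots$ be the receptors it visits and $\sigma_l$ its holding time at $j_l$. Let $\theta_l$ be its time in solution between $j_{l-1}$ and $j_l$. The number of visits has finite mean, because each rebinding has probability at most $\varrho<1$.

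We construct the extra NT from this trajectory by shortening its holding times. It arrives at $j_l$ at time $A_l=D_{l-1}+\theta_l$ and departs at time
$$D_l=\min\big\{A_l+\sigma_l,\ \inf\{r\ge A_l:\ j_l\text{ is occupied in }\Xi\text{ at time }r\}\big\}.\tag{25}$$
A blocked binding corresponds to $D_l=A_l$. For the start in $x_{j_0}$, we set $D_0=s$. For the start at $j_0$, marked by primes, we set $A_0'=s$ and use (25).

The right-hand side of (25) is nondecreasing in $A_l$. By induction, $A_l\le A_l'$ and $D_l\le D_l'$. Define
$$\mathsf A=\mathbb E\sum_{l\ge1}\int_{A_l}^{A_l'}w_0,\qquad\mathsf D=\mathbb E\sum_{l\ge0}\int_{D_l}^{D_l'}w_0.$$
We have $w_0(r+\theta)\le e^{\alpha\theta}w_0(r)$, and $\theta_{l+1}$ depends on the past only through $j_l$. Hence, $\mathsf A\le\varrho\,\mathsf D$.

Starting bound increases $\mathbb E\int w_0O$ by $\mathsf D-\mathsf A$. It therefore increases $\mathbb E\int mO$ by at least $\mathsf A\ge0$.

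The readout can be smaller in the primed system only while the unprimed NT holds a site that the primed NT does not hold. Since $D_l\le D_l'$, these times lie in $\bigcup_{l\ge1}[A_l,A_l')$, and the deficit is at most 1. By (11), starting bound decreases $\mathbb E[V_\phi(T)]$ by at most $\mathsf A$.

Both assumptions of Lemma 3 thus hold. Using $h_i\le q$ and $w\le w_0$ in (19) gives (10). ∎

### F. Proof of Theorem 4

*(a)* Take one compartment, one NT, and one receptor with binding rate $a$. The NT binds at least once with probability $p=a/(a+\kappa)$. Its total bound time is then a geometric sum of exponential times, and hence exponential with mean $\tau$. Letting $\alpha\to0$ and then $t\to\infty$ gives $\operatorname{Var}V/(qv)\to2-p$. Now let $p\to0$.

*A gate.* For (b) and (c), we use a compartment with $K$ receptors, rates $a_j=n^2$ and $b_j=nb$, and a single exit of rate $n$. All NTs are released at time 0 in a separate compartment. From there, they hop to the gate at rate $np$ and to a receptor-free dead end at rate $n(1-p)$.

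Let $n\to\infty$ with $N_0$ fixed. The time spent in solution in the release compartment and the gate vanishes, so clearance there is negligible. A number $M\sim\operatorname{Bin}(N_0,p)$ of NTs enters the gate at once. Since binding is faster than exit by the factor $n$, exactly $(M-K)_+$ of them leave at once.

If $l\le K$ NTs remain, unbinding occurs at rate $lnb$. The freed NT exits before rebinding with probability asymptotic to $1/(n(K-l+1))$. In the limit, the held NTs therefore leave one by one at rate $lb/(K-l+1)$.

The variables $O$ and $Y_i$ are bounded uniformly in $n$, so their moments converge along with their laws. Strict inequalities in the limit thus hold for all large finite $n$.

*(b)* Let $K=1$ and $b=2\alpha$. The gate leads to a terminal compartment with $n$ receptors and rates $a_j=2\alpha/n$ and $b_j=1/n$. In the limit, the NTs in this compartment bind independently and irreversibly at rate $2\alpha$, unless they are cleared first.

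An NT that passes the gate at once has the mean contribution
$$\mu_0(T)=2\beta\int_0^Te^{-(2\alpha+\kappa)r}\big(1-e^{-\alpha(T-r)}\big)\,\mathrm dr=\frac{2\beta}{2\alpha+\kappa}-\frac{2\beta e^{-\alpha T}}{\alpha+\kappa}+o(e^{-\alpha T}).$$
The held NT leaves after an exponential time $\sigma$ of rate $2\alpha$. Its mean contribution is
$$\mu_1(T)=\mathbb E\Big[\int_0^{\min\{\sigma,T\}}w_0\,\mathrm ds+\mu_0\big((T-\sigma)_+\big)\Big].$$
Since $\mathbb E[e^{\alpha\sigma}]=2$, we obtain, as $T\to\infty$,
$$\epsilon:=\mu_0-\mu_1=\frac\beta\alpha\,\frac{\alpha-\kappa}{\alpha+\kappa}\,e^{-\alpha T}+o(e^{-\alpha T}).$$
Fix $T$ so large that $0<\epsilon\le\mu_0$.

Given which NTs pass and which one is held, the contributions are independent. Hence,
$$\mathbb E\sum_{i\ne k}Y_iY_k=\mu_0^2\,\mathbb E[M(M-1)]-2\mu_0\epsilon\,\mathbb E[(M-1)_+],$$
$$v=\mu_0\,\mathbb E[M]-\epsilon\Pr\{M\ge1\}.$$
Take $p=1/N_0$ and let $N_0\to\infty$. Then $M$ converges with its moments to a Poisson variable of mean 1, and
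$$\operatorname{Var}V-\sum_i\mathbb E[Y_i^2]\ \longrightarrow\ 2(1-2/e)\,\mu_0\epsilon-(1-1/e)^2\epsilon^2.$$
This limit is positive, because $2(1-2/e)>(1-1/e)^2$ and $0<\epsilon\le\mu_0$.

*(c)* Let $N_0=2K$ and $p=1/2$. The gate leads to a chain of $n$ receptor-free compartments with forward rate $n/\ell$. The chain ends in a compartment with $N_0$ receptors and rates $a_j=n$ and $b_j=1/n$. In the limit, an NT that leaves the gate at time $s$ survives with probability $e^{-\kappa\ell}$ and is then bound from time $s+\ell$ on.

Choose $b=\ell^{-2}$ and $t=\ell+\ell^3$, and let $\ell\to0$ with $K$ fixed. With probability tending to one, no held NT leaves the gate before time $\ell^3$, all of them leave before time $\ell$, and no NT is cleared before time $t$. The held NTs are then inside the chain at time $t$, so $O(t)=(M-K)_+$.

As $K\to\infty$, the variable $(M-K)_+/\sqrt{K/2}$ converges with its moments to the positive part of a standard Gaussian variable. The variance-to-mean ratio of $(M-K)_+$ therefore grows like $\sqrt K$. ∎
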